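# BudReP: Budgeted Re-Planning within a Factor $e^{1/e}$ of Hindsight under Fluctuating Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive controller can save computation by executing a cached plan until a trigger calls for a new one. We ask how much a trigger could gain from knowing all future sensitivities and model errors. We study linear-quadratic plants of any dimension with Markov-modulated dynamics, and charge dynamic regret plus a price $\lambda$ per planner call. When the dynamics contract on average but not in mean square, the best schedule in hindsight costs $\eta^{\kappa+o(1)}$ at mismatch level $\eta\to0$, where $\kappa$ is the Kesten exponent. The best fixed cadence costs order $1/\ln(1/\eta)$. We propose BudReP, which replans once its recent stale-plan penalties add up to more than $\lambda/e$. Its cost is asymptotically within a factor $e^{1/e}\approx1.445$ of hindsight under Kesten's standard conditions, and also for expanding dynamics. Without Kesten's conditions, the bound holds on geometric average over mismatch levels. No online trigger has a smaller constant, and monotone threshold triggers with a fixed window have no finite one.

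**Keywords:** Adaptive replanning · Model predictive control · Dynamic regret · Prophet inequalities · Random matrix products

## 1 Introduction

Model predictive control (MPC) with a learned world model spends most of its computation on planner calls. Cheng et al. [1] reduce this expense with AdaReP, which keeps a plan while the observed deviation stays below a tolerance. The tolerance shrinks when an estimate of the local sensitivity $L_t$ grows. Their regret bounds depend on worst-case sensitivities and do not count planner calls. They therefore leave open how far any trigger is from the best use of the planner.

We study the **value of foresight** for replanning. A sensitivity estimate is useful because it predicts how a deviation will grow. Suppose the prediction were perfect, for every future sensitivity and every future model error. How much would that save over a trigger that predicts nothing?

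The answer depends on how the sensitivity fluctuates. If the dynamics usually contract but occasionally expand for many steps, a stale plan does its damage in rare, isolated bursts. Burst sizes follow a power law, and this limits what foresight can achieve.

This structure leads to BudReP. It sums the penalties of the current plan over a sliding window and replans when the sum exceeds $1/e$ of the price of a call. The fraction $1/e$ does not depend on the plant.

The paper makes three contributions.

- We find the **scaling law** of the optimal regret-plus-computation cost, and compare it with fixed-step and fixed-threshold reuse (Theorem 1).
- We prove an **$e^{1/e}$ guarantee** for BudReP against the best schedule in hindsight (Theorem 2).
- We show that this constant is **optimal** (Theorem 3). Triggers of AdaReP's form have no finite constant, even with exact sensitivities and plant-specific tuning (Theorem 4).

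## 2 Related Work

*Plan reuse and event-triggered control.* The bounds of [1] build on the perturbation analysis of Lin et al. [2]. Musavi et al. [3] use regret to guide budgeted updates in time-varying MDPs, and Zhang et al. [4] compare replanning rules experimentally. For time-invariant stochastic systems, event-based sampling has been compared with periodic sampling [5,6], and threshold rules are optimal in scalar estimation problems [7]. Triggers that accumulate an error signal are also known [8]. We know of no earlier sharp comparison between a trigger and the hindsight schedule under randomly varying dynamics.

*Rent-or-buy problems and heavy tails.* Paying a running cost until it reaches a budget is the classical ski-rental strategy. Its optimal worst-case ratios are $2$ for deterministic rules and $e/(e-1)\approx1.582$ for randomized rules [9], and distributional versions have been studied [10]. These results do not apply directly here, because a new plan becomes stale in turn.

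Power-law tails of random linear recursions are due to Kesten [11], with extensions in [12,13,14]. Physicists know the resulting bursts as noisy on-off intermittency [15]. We borrow blocking and telescoping arguments from the theory of heavy-tailed time series [16,17]. The new step is to show that the controlled process separates into one rent-or-buy decision per burst, for the hindsight schedule as well as for the trigger.

## 3 Problem Setup

The plant is
$$x_{t+1}=A_tx_t+B_tu_t+\eta w_t,\qquad x_t\in\mathbb R^n .$$
The world model omits the mismatch $\eta w_t$, where the $w_t$ are independent standard Gaussian vectors. The stage cost $f_t(x,u)$ is a nonnegative quadratic form.

The coefficients of $A_t,B_t,f_t$ are bounded functions of a mode $\theta_t$. The modes form a stationary ergodic Markov chain, independent of $(w_t)$, whose transition kernel is at most $C_0$ times its stationary law. This includes all i.i.d. sequences and all finite irreducible chains. The local sensitivity is $L_t=\|A_t\|\le L$, where $L\ge1$.

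We assume a stabilizing Riccati solution. That is, there are bounded matrices $P_t\succeq0$, $K_t$ and $H_t\succeq cI$ with $c>0$, each a fixed function of $(\theta_t,\theta_{t+1},\dots)$, such that $V_t(x)=x^\top P_tx$ satisfies
$$f_t(x,u)+V_{t+1}(A_tx+B_tu)=V_t(x)+\|u+K_tx\|_{H_t}^2 .\tag{1}$$
In addition, every product of $j$ consecutive matrices $A_t-B_tK_t$ has norm at most $C\rho^j$, for some $\rho\in(0,1)$. Uniform controllability and uniformly positive definite costs suffice [18]. The terminal cost is $V_T$.

A planner call at time $p$ returns the model-optimal plan for the rest of the episode. Its rollout starts at $y_p=x_p$, and its actions are $v_t=-K_ty_t$. The controller calls the planner at time $0$. At each later step it observes $x_t$ and either executes the cached $v_t$ or replans first. As in [1], $\mathsf{MPC}^m$ replans every $m$ steps, and $\mathsf{MPC}_\epsilon$ replans when $d_t=\|x_t-y_t\|$ exceeds $\epsilon$.

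Regret is measured against the clairvoyant optimal control sequence. With $N$ planner calls at price $\lambda$ each, the cost of a trigger is
$$J=\limsup_{T\to\infty}\frac1T\,\mathbb E[\mathrm{Regret}+\lambda N].$$
The **hindsight cost** $J^*$ is defined in the same way, with the replanning times chosen optimally after all modes and mismatches have been revealed.

Write $\Phi_{t,s}=A_{t-1}\cdots A_s$, with $\Phi_{t,t}=I$. The Lyapunov exponent and the moment exponents are
$$\gamma=\lim_{j\to\infty}\frac1j\ln\|\Phi_{j,0}\|,\qquad \Lambda(s)=\lim_{j\to\infty}\frac1j\ln\mathbb E\|\Phi_{j,0}\|^s .$$
By Kingman's theorem [19], $\gamma\in[-\infty,\infty)$ exists almost surely and is constant, and $\Phi_{0,-j}$ gives the same limit.

If $\Lambda(2)<0$, never replanning already costs $O(\eta^2)$. We therefore assume $\Lambda(2)>0$, and we exclude the neutral case $\gamma=0$. All asymptotics are as $\eta\to0$ with the plant and $\lambda$ fixed.

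## 4 Replanning under Fluctuating Sensitivity

We state the results and explain the design here. The appendix contains the proofs.

### 4.1 Cost structure under hindsight, fixed-step and fixed-threshold reuse

If $\gamma<0$, then $\Lambda$ has a unique positive zero $\kappa\in(0,2)$, the *Kesten exponent*. Put $\nu=\kappa/2$. In units of $\eta$, a plan that is never refreshed has the stationary deviation
$$\Delta_t=\sum_{j<t}\Phi_{t,j+1}w_j .$$

We call such a plant **Kesten-regular** if two conditions hold as $x\to\infty$:

- $x^\kappa\,\mathbb P(\|\Delta_0\|>x)$ has a positive finite limit.
- $x^\kappa\,\mathbb E\varphi(\theta_0,\Delta_0/x)$ converges for every bounded measurable $\varphi(\theta,v)$ that is continuous in $v$ and vanishes on a fixed neighborhood of $v=0$.

For i.i.d. modes, there are two standard sufficient conditions.

- $n=1$, and the law of $\ln|A_0|$ given $A_0\ne0$ is nonarithmetic [12].
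- $n\ge2$, $A_0^{-1}$ is bounded, and the semigroup generated by the support of $A_0$ is strongly irreducible and proximal [13]. This means that it preserves no finite union of proper nonzero subspaces and contains a matrix with a simple dominant eigenvalue.

See [14] for Markov-modulated scalar recursions.

**Theorem 1 (Scaling laws).**

(a) *If $\gamma<0$, then $J^*=\eta^{\kappa+o(1)}$, and $J(\mathsf{MPC}_\epsilon)=\eta^{\kappa+o(1)}$ for each fixed $\epsilon>0$. If the plant is Kesten-regular, then $J^*\sim C_*\lambda^{1-\nu}\eta^\kappa$ for some $C_*\in(0,\infty)$.*

(b) *If $\gamma>0$, then $J^*\sim\lambda\gamma/\ln(1/\eta)$.*

(c) *In both cases, $\min_mJ(\mathsf{MPC}^m)\sim\lambda\Lambda(2)/(2\ln(1/\eta))$.*

For example, let $A_t$ be i.i.d. and equal to $2$ or $1/3$ with equal probability. The worst-case amplification over $m$ steps is $2^m$. Yet the optimal cost falls as a power of the model error, with exponent $\kappa\approx0.52$. No fixed cadence achieves any positive power.

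### 4.2 Budgeted replanning

The stale-plan penalty at time $t$ is the model's temporal-difference error for the cached action:
$$r_t=f_t(x_t,v_t)+V_{t+1}(A_tx_t+B_tv_t)-V_t(x_t)=\|K_t(x_t-y_t)\|_{H_t}^2 .\tag{2}$$
Evaluating it takes one model query and two value evaluations, with no optimization.

**Algorithm 1.** BudReP

*Require:* price $\lambda$, budget fraction $\beta\in(0,1]$ (default $1/e$), window $W=\lceil\ln^2(1/\eta)\rceil$.

1. Plan at time $0$, execute $v_0$, and start an empty list.
2. For $t=1,\dots,T-1$:
   - Observe $x_t$ and append $r_t$ to the list, keeping the last $W$ entries.
   - If the entries sum to more than $\beta\lambda$, replan and empty the list.
   - Execute the active plan's action $v_t$.

The informal picture for $\gamma<0$ is as follows. The window is long enough to contain one burst and short enough to forget the previous one. Bursts whose total penalty exceeds $u$ occur at a rate proportional to $u^{-\nu}$. Hindsight pays the smaller of the burst's penalty and $\lambda$. Up to a common factor, hindsight and BudReP therefore pay
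$$\int_0^\lambda u^{-\nu}du\qquad\text{and}\qquad\int_0^{\beta\lambda}u^{-\nu}du+\lambda(\beta\lambda)^{-\nu}.$$
The ratio is $\beta^{-\nu}(1+\beta-\nu)$, which has a saddle point at $\beta=\nu=1/e$.

**Theorem 2 (Guarantee against hindsight).** *Let $\mathcal R_\beta(\eta)=J(\mathrm{BudReP})/J^*$.*

(a) *If $\gamma<0$ and the plant is Kesten-regular, then*
$$\limsup_{\eta\to0}\mathcal R_\beta(\eta)\le\beta^{-\nu}(1+\beta-\nu).$$
*The bound equals $\nu^{-\nu}$ for $\beta=\nu$. For $\beta=1/e$ it is at most $e^{1/e}$, whatever the value of $\nu$.*

(b) *If $\gamma>0$, then $\limsup_{\eta\to0}\mathcal R_\beta(\eta)\le1+\beta$. For $\beta=1/e$ this is less than $e^{1/e}$.*

(c) *If $\gamma<0$, with no regularity assumption, then for every $\omega>1$,*
$$\limsup_{\eta\to0}\frac1{\ln\omega}\int_{\eta/\omega}^{\eta}\ln\mathcal R_{1/e}(s)\,\frac{ds}s\le\frac1e+\frac1{4\ln\omega}.$$

Part (c) allows singular, reducible and lattice-valued dynamics, for which an exact power law can fail.

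## 5 Limits of Online Triggers

### 5.1 Main Results

Both lower bounds use scalar plants of the form
$$x_{t+1}=a_tx_t+u_t+\eta w_t,\qquad f_t(x,u)=(a_tx+u)^2 .\tag{3}$$
Here $P_t=0$, $K_t=a_t$ and $H_t=1$, so neither the cached plan nor $r_t$ reveals future modes.

An *online trigger with preview $j_0$* decides at time $t$ from the modes up to time $t+j_0$, the past mismatch, and private randomness. It may be designed for the given plant, $\eta$ and $T$.

**Theorem 3 (The constant is optimal).** *For all $\nu\in(0,1)$, $j_0\ge0$ and $\delta>0$, there is a Kesten-regular plant (3) with i.i.d. modes and $\kappa=2\nu$ such that*
$$\liminf_{\eta\to0}\ \inf J/J^*\ge\nu^{-\nu}-\delta ,$$
*where the infimum is over online triggers with preview $j_0$. Taking $\nu=1/e$ shows that $e^{1/e}$ cannot be improved.*

A *monotone threshold trigger with window $W_0$* decides by a fixed deterministic function of $(d_s,L_s)_{t-W_0\le s\le t}$, and increasing any $d_s$ never turns a replan into a reuse. This class contains $\mathsf{MPC}_\epsilon$. It also contains AdaReP's rule
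$$d_t>\epsilon_0\exp(-\alpha_\delta\bar d_t-\alpha_L\bar L_{t-1}),$$
where bars denote window averages and exact sensitivities replace the estimates.

**Theorem 4 (Thresholds have no uniform constant).** *For every $W_0$ and $M$, there is a plant (3) with finitely many modes and $\kappa=1$ such that $\liminf_{\eta\to0}\inf J/J^*\ge M$. The infimum is over monotone threshold triggers with window $W_0$.*

### 5.2 Analysis and Discussion

*Forecasting has bounded value.* Under Theorem 2(a) or (b), even a perfect forecast of sensitivity and mismatch removes asymptotically at most $1-e^{-1/e}\approx31\%$ of BudReP's cost.

*The duration of a deviation matters.* When $\gamma<0$, a fixed threshold already has the optimal exponent. It loses in the constant because it cannot distinguish a brief moderate deviation from a persistent one.

*The guarantees are asymptotic and linear.* They assume an exact value function for the model, plans that do not expire, and a fixed price per call. We do not treat $\gamma=0$ or $\Lambda(2)=0$. Theorem 4 concerns exact sensitivities and does not cover the finite-difference proxy of [1].

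## 6 Conclusion

For dynamics that contract on average but not in mean square, the cost of plan reuse follows a power law set by the Kesten exponent. Under Kesten's conditions, perfect foresight improves on online replanning by a factor of at most $e^{1/e}$ as the model becomes accurate. This factor is sharp, and a sliding-window budget of $\lambda/e$ attains it.

## A Overview

Section B.1 reduces regret to stale-plan penalties. Section B.2 treats $\gamma<0$, where the main step is Proposition 1. Section B.3 treats $\gamma>0$ and fixed-step reuse. Section B.4 proves the lower bounds.

The constants $c,C>0$ may change from line to line and never depend on $\eta$ or $T$. We omit boundary terms that vanish after dividing by $T$ and letting $T\to\infty$.

## B Detailed Theoretical Results

### B.1 Notation and reduction

Put $z=\lambda/\eta^2$, and let $\mu\ge1$ bound $\|H_t^{1/2}K_t\|$. For $p\le t$, define
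$$D_{p,t}=\sum_{j=p}^{t-1}\Phi_{t,j+1}w_j,\qquad r_{p,t}=\|K_tD_{p,t}\|_{H_t}^2,\qquad U_{p,t}=\mu\sum_{j=p}^{t-1}\|\Phi_{t,j+1}\|\,\|w_j\| .$$
A plan made at time $p$ has deviation $\eta D_{p,t}$ and penalty $\eta^2r_{p,t}$. Both $\|D_{p,t}\|^2$ and $r_{p,t}$ are at most $U_{p,t}^2$. When $\gamma<0$ we also allow $p=-\infty$; these series converge by Lemma 2.

Let $p(t)\le t$ be the latest replanning time. Define $\bar J$ and $\bar J^*$ like $J$ and $J^*$, using the normalized episode cost $\sum_tr_{p(t),t}+zN$.

The kernel bound gives a *decoupling* property. The joint law of $(\theta_j,w_j)_{j<t}$ and $(\theta_j,w_j)_{j\ge t}$ is at most $C_0$ times the product of their laws.

**Lemma 1 (Reduction).** *For every trigger, and for hindsight, $|\sqrt J-\eta\sqrt{\bar J}|\le C\eta$. Moreover,*
$$\|D_{p,t}\|^2\le C\sum_{s=p}^{t-1}\rho^{t-s}\big(r_{p,s}+\|w_s\|^2\big).\tag{4}$$

*Proof.* We use the standard completion of squares. Set $q_T=0$ and
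$$q_t=(A_t-B_tK_t)^\top(P_{t+1}w_t+q_{t+1}),\qquad k_t=H_t^{-1}B_t^\top(P_{t+1}w_t+q_{t+1}).$$
By (1) and backward induction, the clairvoyant cost-to-go is $V_t(x)+2\eta q_t^\top x$ plus a term independent of $x$. Taking action $u$ increases it by $\|u+K_tx+\eta k_t\|_{H_t}^2$. Hence
$$\mathrm{Regret}=\eta^2\sum_t\|K_tD_{p(t),t}+k_t\|_{H_t}^2 .$$
The $k_t$ do not depend on the schedule, and closed-loop stability gives $\mathbb E\|k_t\|^2\le C$. The first claim follows from the triangle inequality, applied pathwise and then in $L^2$.

For (4), write
$$D_{p,s+1}=(A_s-B_sK_s)D_{p,s}+B_sK_sD_{p,s}+w_s .$$
Unroll this recursion, use $\|B_sK_sD_{p,s}\|^2\le Cr_{p,s}$, and apply Cauchy–Schwarz. For $p=-\infty$, the initial term tends to zero in probability by stationarity. ∎

We show below that $\bar J^*\to\infty$. Thus $J\sim\eta^2\bar J$ uniformly over triggers, and it suffices to study $\bar J$.

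### B.2 Dynamics that contract on average

Assume $\gamma<0$. Put $g=\lfloor(W-1)/2\rfloor$, which has order $\ln^2z$, and define
$$X_t=r_{-\infty,t},\qquad U_t=U_{-\infty,t},\qquad R_t=U_t-U_{t-g,t}.$$
For an integer $\ell\in[\ln^4z,\ln^5z]$, let
$$S=X_0+\dots+X_{\ell-1},\qquad F(u)=\frac1\ell\,\mathbb E\min\{S,u\}.$$
The function $F$ is concave, $F(0)=0$, and its right derivative is $F'(u)=\mathbb P(S>u)/\ell$. All estimates are uniform in $\ell$.

Call a quantity *negligible* if it is $O(z^{1-\nu-c})$ for some $c>0$. Multiplying by a power of $\ln z$ preserves this property.

**Lemma 2 (Moments and tails).**

(a) *There is $\kappa\in(0,2)$ with $\Lambda<0$ on $(0,\kappa)$ and $\Lambda>0$ on $(\kappa,\infty)$.*

(b) *For $0<s<\kappa$, we have $\mathbb EU_0^s<\infty$ and $\mathbb ER_0^s\le Ce^{-cg}$.*

(c) *$F(z)=z^{1-\nu+o(1)}$.*

*Proof.* (a) By decoupling, $C_0\mathbb E\|\Phi_{j,0}\|^s$ is submultiplicative in $j$. Fix $\gamma'\in(\gamma,0)$. For $s=Q/j$,
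$$\mathbb E\|\Phi_{j,0}\|^s\le e^{Q\gamma'}+L^Q\,\mathbb P(\|\Phi_{j,0}\|>e^{j\gamma'}).$$
Taking $Q$ large and then $j$ large makes this less than $1/C_0$, so $\Lambda(s)<0$.

By Hölder's inequality, $\Lambda$ is convex and $\Lambda(s)/s$ is nondecreasing. It is finite because $\Lambda(2)\le\Lambda(s)+(2-s)\ln L$ for $s\le2$. Since $\Lambda(2)>0$, the claim follows.

(b) We have $\mathbb E\|\Phi_{j,0}\|^s\le Ce^{-cj}$. Sum over $j$, using subadditivity of $x^s$ if $s\le1$ and Minkowski's inequality otherwise.

(c) Part (b) gives $F(z)\le\mathbb E\min\{U_0^2,z\}\le z^{1-\nu+o(1)}$.

For the converse, let $q(x)=\mathbb P(\sup_j\|\Phi_{j,0}\|>x)$. Stop when the norm first exceeds $x$; at that time it is at most $Lx$. Decoupling gives $q(Lxy)\le C_0q(x)q(y)$ for $x,y\ge1$, and therefore
$$C_0\,q\big((Lx)^i/L\big)\le(C_0q(x))^i .$$
If $C_0q(x)<(Lx)^{-\kappa}$ for some $x>1$, the supremum would have a finite moment of order greater than $\kappa$. This contradicts (a), so $q(x)\ge cx^{-\kappa}$.

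The moments $\mathbb E\|\Phi_{j,0}\|^\nu$ decay exponentially, so the indices $j>C\ln x$ contribute at most half of this lower bound. Hence some $j$ satisfies $\mathbb P(\|\Phi_{j,0}\|>x)\ge cx^{-\kappa}/\ln x$. Given the modes, $\Delta_j$ is Gaussian with covariance at least $\Phi_{j,0}\Phi_{j,0}^\top$. It follows that
$$\mathbb E\min\{\|\Delta_0\|^2,z\}\ge cz^{1-\nu}/\ln z .$$

On the other hand, (4) gives
$$\mathbb E\min\{\|\Delta_0\|^2,z\}\le C+C\sum_{j\ge1}\mathbb E\min\{\rho^jX_0,z\}.\tag{5}$$
By (b), the terms with $j>\ln^2z$ sum to $o(1)$. Each remaining term is at most $\ell F(z)$. ∎

For an interval $I$ of at most $2\ell$ steps, define
$$\mathcal G_I=\Big\{\sum_{t\in I}2U_tR_t\le1\Big\},\qquad Z_I=\max_{s<t,\ s,t\in I}\min\{2z,\,U_s^2,\,U_{s,t}^2\}.$$
On $\mathcal G_I$, old plans behave like the stationary one. The variable $Z_I$ is large only if two separately generated deviations are both large.

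**Lemma 3 (Bursts are isolated).** *The probability $\mathbb P(\mathcal G_I^c)$ decays faster than any power of $z$, and $\mathbb EZ_I$ is negligible. For $p\le t-g$,*
$$|r_{p,t}-X_t|\le2U_tR_t .\tag{6}$$

*Proof.* Cauchy–Schwarz and Lemma 2(b) give $\mathbb E(U_tR_t)^{\nu/2}\le Ce^{-cg}$. Markov's inequality and a union bound prove the first claim.

The variable $U_s$ depends only on indices before $s$, while $U_{s,t}\le U_t$ depends only on indices from $s$ on. By decoupling,
$$\mathbb EZ_I\le4\ell^2C_0\int_0^{2z}\mathbb P(U_0^2>u)^2\,du\le z^{\max\{1-2\nu,\,0\}+o(1)} .$$
This is negligible because $0<\nu<1$.

Finally, $\sqrt{r_{p,t}}$ and $\sqrt{X_t}$ are both at most $U_t$ and differ by at most $R_t$. ∎

**Proposition 1 (One decision per burst).** *We have $\bar J^*\sim F(z)$. For each fixed $\beta\in(0,1]$,*
$$\bar J(\mathrm{BudReP})\le(1+o(1))\big[F(\beta z)+zF'(\beta z-1)\big].\tag{7}$$

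*Proof.* **Lower bound.** Cut time into intervals $I$ of $g+\ell$ steps, and let $S$ be the sum of $X_t$ over the last $\ell$ steps of $I$. Any schedule either replans in $I$ or uses a plan made before $I$. By (6), on $\mathcal G_I$ it pays at least $\min\{S,z\}-1$ in $I$. Hence $\bar J^*\ge(1-o(1))F(z)$.

**A pathwise upper bound.** Cut time into blocks of $\ell-W$ steps. Run Algorithm 1 with a normalized budget $b\in[\beta z,2z]$ that is constant on each block but otherwise arbitrary. Every step then costs at most $2z$.

Fix a block $I_0$ other than the first. Let $I_i$ consist of $I_0$ and the preceding $iW$ steps. Put $S=\sum_{t\in I_1}X_t$ and $Z=Z_{I_3}$, and assume $\mathcal G_{I_3}$. Let $\tau$ be the first replanning time in $I_2$, or $\infty$ if there is none. We bound the cost of three kinds of steps in $I_0$.

*Steps after $\tau$.* The replan at $\tau$ provides $s\in(\tau-W,\tau]\subset I_3$ with $U_s^2>\beta z/W$. Every plan used afterwards was made at or after $s$. A reuse step $t>\tau$ therefore costs at most
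$$\min\{2z,U_{s,t}^2\}\le2WZ/\beta .$$
A replan at $t>\tau$ requires $U_{s,t'}^2>\beta z/W$ for some $t'\in(\tau,t]$. Then $Z\ge\beta z/W$, so its price is $z\le WZ/\beta$.

*The step $\tau$.* The plan active until $\tau$ was made at a time $p$ before $I_2$. Thus (6) applies throughout $I_1$, and $\sum_{t\in I_1}|r_{p,t}-X_t|\le1$. If $\tau\in I_0$, its window lies in $I_1$, so $S>b-1$.

*Steps before $\tau$.* By the same estimate, these cost at most $S+1$ in total. For a second bound, let $t^*$ be the most expensive of them. Those within distance $g$ of $t^*$ form at most $W$ consecutive reuse steps, so they cost at most $b$ in total.

For any other such step $t$, write $\{t,t^*\}=\{s,s'\}$ with $s'-s>g$. Then $U_{s'}\le U_{s,s'}+R_{s'}$ and $R_{s'}^2\le1/2$. Consequently,
$$r_{p,t}\le\min\{2z,U_s^2,U_{s'}^2\}\le2Z+1 .$$

Combining the three cases, the block costs at most
$$\min\{S,b\}+z\mathbf 1\{S>b-1\}+C\ell W(1+Z)+2\ell z\,\mathbf 1_{\mathcal G_{I_3}^c}.\tag{8}$$
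The last two terms have negligible expectation by Lemma 3.

**Choice of budgets.** Taking $b=\beta z$ on every block gives (7), since $F(\beta z)\ge\beta F(z)$ absorbs negligible terms.

Hindsight may take $b=\beta z$ on blocks with $S>z$ and $b=2z$ on the others. The first two terms of (8) then sum to at most $(1+\beta)\min\{S,z\}$. Since $\beta$ is arbitrary, $\bar J^*\le(1+o(1))F(z)$. ∎

**Lemma 4 (Exact power law).** *If the plant is Kesten-regular, then $F(z)\sim C_*z^{1-\nu}$ with $0<C_*<\infty$.*

*Proof.* The tail assumption gives
$$\mathbb E\min\{y\|\Delta_0\|^2,u\}\le Cy^\nu u^{1-\nu}\qquad(y,u\ge0).\tag{9}$$
We have $X_0\le\mu^2\|\Delta_0\|^2$ and $X_i\le2\mu^2\|\Phi_{i,0}\|^2\|\Delta_0\|^2+2U_{0,i}^2$. Apply decoupling and (9) with $y=2\mu^2\min\{1,\|\Phi_{i,0}\|^2\}$. Since $\mathbb Ey^\nu\le C\,\mathbb E\|\Phi_{i,0}\|^\nu$, we obtain
$$\mathbb E\min\{X_0,X_i,z\}\le Ce^{-ci}z^{1-\nu}+2\,\mathbb EZ_{[0,\ell]}\qquad(1\le i\le\ell).\tag{10}$$

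*Convergence.* Define
$$\alpha_j=\mathbb E\min\{X_0,(z-X_1-\dots-X_{j-1})_+\}.$$
Stationarity and telescoping give $F(z)=\ell^{-1}\sum_{j=1}^\ell\alpha_j$. Also, $0\le\alpha_j-\alpha_{j+1}\le\mathbb E\min\{X_0,X_j,z\}$. By (9) and (10), for fixed $j$,
$$\limsup_{z\to\infty}z^{\nu-1}|F(z)-\alpha_j|\le Ce^{-cj}.$$
It therefore suffices to show that each $z^{\nu-1}\alpha_j$ converges.

Replace $\Delta_i$ by $\Phi_{i,0}\Delta_0$ in $X_1,\dots,X_{j-1}$. The map $v\mapsto(z-\|v\|^2)_+$ is $2\sqrt z$-Lipschitz. By decoupling and (9), the replacement changes $\alpha_j$ by at most
$$\mathbb E\min\Big\{X_0,\ 2\sqrt z\sum_{i=1}^{j-1}U_{0,i}\Big\}=O(z^{(1-\nu)/2}).$$
By the Markov property, the modified quantity equals $z\,\mathbb E\varphi(\theta_0,\Delta_0/\sqrt z)$. Here $\varphi(\theta,v)$ does not depend on $z$, is continuous in $v$, and satisfies $0\le\varphi\le\min\{\mu^2\|v\|^2,1\}$. By (9), the region $\|v\|\le\delta$ contributes at most $C\delta^{2-\kappa}z^{1-\nu}$. Cut this region off continuously, apply Kesten-regularity, and let $\delta\to0$.

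*Positivity.* The left side of (5) is at least $cz^{1-\nu}$. By (9), the terms beyond a large fixed index contribute at most half of this. Hence $\mathbb E\min\{X_0,z\}\ge c_1z^{1-\nu}$ for some $c_1>0$.

Now keep every $i$-th term of $S$ and use the Bonferroni inequality
$$\min\Big\{\sum_kx_k,z\Big\}\ge\sum_k\min\{x_k,z\}-\sum_{k<k'}\min\{x_k,x_{k'},z\}.$$
With (10), this gives $F(z)\ge i^{-1}(c_1-Ce^{-ci}-o(1))z^{1-\nu}$. The coefficient is positive for a large fixed $i$. ∎

**Proof of Theorem 1(a).** The statements about $J^*$ follow from Proposition 1 and Lemmas 1, 2 and 4. Each step of $\mathsf{MPC}_\epsilon$, whether it reuses or replans, has normalized cost at most $C\min\{U_t^2,z\}$. The expectation of this bound is at most $z^{1-\nu+o(1)}$, and $J^*$ supplies the matching lower bound. ∎

**Proof of Theorem 2(a).** Take $\ell=\lceil\ln^{9/2}z\rceil$, which is also admissible at price $uz$ for each fixed $u>0$. By Lemma 4, the concave functions $u\mapsto F(uz)/F(z)$ converge to $u^{1-\nu}$. Their derivatives therefore converge locally uniformly on $(0,\infty)$. So (7) gives the bound $\beta^{1-\nu}+(1-\nu)\beta^{-\nu}$.

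For $\beta=1/e$ and $x=1-\nu$, this equals $e^{-x}(1+ex)$. It is at most $e^{1/e}$ because
$$1+ex\le e^{x+1/e},\tag{11}$$
the left side being the tangent to the right side at $x=1-1/e$. ∎

**Proof of Theorem 2(c).** The normalized price ranges over $[z_0,\omega^2z_0]$, where $z_0=\lambda/\eta^2$. Use $\ell=\lceil\ln^{9/2}z_0\rceil$ throughout, so that $F$ is a single concave function on this range. Its logarithmic slope $\psi(y)=e^yF'(e^y)/F(e^y)$ lies in $[0,1]$.

Put $\beta'=1/e-1/z_0$ and $a=\ln(1/\beta')>1$. Concavity gives $F'(z/e-1)\le F'(\beta'z)$ and $F(z/e)\le(1+o(1))F(\beta'z)$. With $y=\ln z$, Proposition 1 and (11) yield
$$\begin{aligned}\ln\mathcal R_{1/e}&\le\ln\big(1+e\,\psi(y-a)\big)-\int_{y-a}^y\psi+o(1)\\&\le\frac1e+\int_0^1\big[\psi(y-a)-\psi(y-a+v)\big]\,dv+o(1).\end{aligned}$$
Integrate over $y$, whose range has length $2\ln\omega$. For each $v$, the bracket integrates to at most $v$. The middle term thus contributes at most $1/2$ in total, and dividing by $2\ln\omega$ finishes the proof. ∎

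### B.3 Expanding dynamics and fixed-step reuse

**Proof of Theorems 1(b) and 2(b).** Put $m=\ln z/(2\gamma)$ and fix $\delta\in(0,1)$.

*Lower bound.* Call a time $t$ *lucky* if $\|D_{p,t}\|^2\le z^{1+\delta/2}$ for some $p\le t-(1+\delta)m$. Given the modes, the Gaussian density bound gives
$$\mathbb P(\|D_{p,t}\|\le x)\le x/\|\Phi_{t,p+1}\| .$$
Choose $\gamma'<\gamma$ with $(1+\delta)\gamma'>(1+\delta/2)\gamma$. By Kingman's theorem, with probability $1-o(1)$ we have $\|\Phi_{t,p+1}\|\ge e^{\gamma'(t-p)}$ for all $p\le t-m$. Summing over $p$ shows that $t$ is lucky with probability $o(1)$.

The hindsight schedule has normalized cost at most $zT$. By (4), $\mathbb E\sum_t\|D_{p(t),t}\|^2\le CzT$. In expectation, therefore, at most $Cz^{-\delta/2}T$ unlucky steps use a plan of age at least $(1+\delta)m$. All but a vanishing fraction of steps use younger plans, so
$$\mathbb EN\ge(1-o(1))\frac{T}{(1+\delta)m}.$$

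*Upper bound.* Cut time into cells of $\lceil m\rceil$ steps. Fix a cell and let $I$ be its union with the preceding cell. Except with probability $o(1/m)$, all $\|w_j\|$ in $I$ are at most $m$. We work on this event.

Suppose BudReP has consecutive replans $p<t$, with $t$ in the cell and $t-p\le m$. Then $U_{p,t'}^2>\beta z/W$ for some $t'\le t$. Hence some product with $p\le s\le s'\le t$ satisfies
$$\|\Phi_{s',s}\|\ge z^{1/2-o(1)}=e^{(1-o(1))\gamma m}.\tag{12}$$
Since $\|A_j\|\le L$, this forces $t-p\ge cm$. So the cell contains $O(1)$ replans.

Place a grid of spacing $\lceil\delta'm\rceil$ in $I$, and apply Kingman's theorem at its $O(1)$ points. With probability $1-o(1)$, all $s\le s'$ in $I$ satisfy
$$\|\Phi_{s',s}\|\le L^{\delta'm+1}e^{\gamma(s'-s)+\delta'm}.$$
For small fixed $\delta'$, (12) then forces $t-p\ge(1-\delta)m$. The expected number of shorter gaps is thus $o(1)$ per cell, and
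$$\mathbb EN\le(1+o(1))\frac{T}{(1-\delta)m}.$$

Any $W$ consecutive steps of one plan incur penalty at most $\beta z$. The total penalty is therefore at most $\beta z(N+T/W)$. Since $W/m\to\infty$ and $\delta$ is arbitrary,
$$(1-o(1))\,z/m\le\bar J^*\le\bar J(\mathrm{BudReP})\le(1+\beta+o(1))\,z/m .$$
This proves Theorem 2(b). Letting $\beta\to0$ proves Theorem 1(b). ∎

**Proof of Theorem 1(c).** We have
$$\bar J(\mathsf{MPC}^m)=\frac1m\Big(z+\sum_{t=0}^{m-1}\mathbb Er_{0,t}\Big),\qquad \mathbb E\|D_{0,t}\|^2=\sum_{j=0}^{t-1}\mathbb E\|\Phi_{j,0}\|_{\mathrm F}^2 .$$
Together with $r_{0,t}\le\mu^2\|D_{0,t}\|^2$ and (4), the second identity shows that $\sum_{t<m}\mathbb Er_{0,t}=e^{(\Lambda(2)+o(1))m}$. The minimum over $m$ is therefore $(1+o(1))z\Lambda(2)/\ln z$. ∎

### B.4 Lower bounds for online triggers

In both constructions, time splits into i.i.d. *cycles* whose lengths have exponential tails. Each cycle ends with a step where $a_t=0$, so $\gamma=-\infty$. Until its first replan in a cycle, every trigger has normalized deviation $\Delta_t$.

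Let $\pi_0=\mathbb P(a_0=0)$, and let $\Sigma$ be the sum of $X_t$ over one cycle. Except with probability $Ce^{-cg}$, every cycle meeting a given block starts in that block or in the preceding $g$ steps. Subadditivity of $\min\{\cdot,z\}$ and Proposition 1 give
$$\bar J^*\le(1+o(1))\,\pi_0\,\mathbb E\min\{\Sigma,z\}.\tag{13}$$

**Proof of Theorem 3.** Fix a small $h>0$ and put $h'=h+h^2$. The modes are i.i.d. pairs $(\zeta_t,\chi_t)$. Here $\zeta_t$ is uniform on $[h,h']$, and $\chi_t\in\{0,1\}$ is a coin with conditional success probability $e^{-\nu\zeta_t}$. Set $a_t=\chi_te^{\zeta_t/2}$. Then $\mathbb Ea_0^s=\mathbb Ee^{(s/2-\nu)\zeta_0}$, so $\kappa=2\nu$. The plant is Kesten-regular by [12].

*The law of a cycle.* Number the steps of a cycle $1,2,\dots$. Condition on all randomness except the coins from step $1$ on. Put $\sigma_0=0$ and $\sigma_j=\zeta_1+\dots+\zeta_j$. The first $j$ coins all succeed with probability $e^{-\nu\sigma_j}$. In that case step $j$ has penalty $e^{\sigma_j}Y_j$, where
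$$Y_j=\Big(\sum_{i=0}^{j-1}e^{-\sigma_i/2}w_i\Big)^2 .$$
Almost surely $Y_j\to Y>0$, and $\sup_jY_j$ is integrable.

Let $\Sigma_j=\sum_{i=1}^je^{\sigma_i}Y_i$, and let $G(u)$ be the conditional probability that $\Sigma>u$. Then $G(u)=e^{-\nu\sigma_j}$ on $[\Sigma_{j-1},\Sigma_j)$. Comparison with geometric series gives
$$C_-:=\Big(\frac{Y}{e^{h'}-1}\Big)^\nu\le\liminf_{u\to\infty}u^\nu G(u)\le\limsup_{u\to\infty}u^\nu G(u)\le\Big(\frac{Y}{1-e^{-h}}\Big)^\nu=:C_+ .$$
Also $\sup_uu^\nu G(u)\le C\sup_jY_j^\nu$. By (13) and the reverse Fatou lemma,
$$\bar J^*\le(1+o(1))\,\pi_0\,\mathbb EC_+\,\frac{z^{1-\nu}}{1-\nu}.$$

*The online cost.* Add a forced replan at time $T$, which changes the episode cost by at most $z$. Let $\tau$ be the first step of the cycle at which the trigger would replan if all coins succeeded.

If the first $j+j_0$ coins succeed, the trigger's decisions through step $j$ agree with that scenario. This event has probability at least $e^{-\nu j_0h'}e^{-\nu\sigma_j}$. With $b=\Sigma_{\tau-1}$, the conditional expected cost of the cycle is therefore at least
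$$e^{-\nu j_0h'}\Big[\int_0^bG(u)\,du+zG(b)\Big].$$
For bounded $b$, the bracket has order $z$. For large $b$, use the lower bound on $G$ and the identity
$$\min_{\beta>0}\Big[\frac{\beta^{1-\nu}}{1-\nu}+\beta^{-\nu}\Big]=\frac{\nu^{-\nu}}{1-\nu}.$$
The infimum of the bracket over $b$ is thus at least $(1-o(1))C_-\nu^{-\nu}z^{1-\nu}/(1-\nu)$. This infimum does not depend on the trigger.

Cycles start at rate $\pi_0$, so Fatou's lemma gives
$$\liminf_{\eta\to0}\ \inf\frac J{J^*}\ge e^{-\nu j_0h'}\Big(\frac{1-e^{-h}}{e^{h'}-1}\Big)^\nu\nu^{-\nu}.$$
The right side tends to $\nu^{-\nu}$ as $h\to0$. ∎

**Proof of Theorem 4.** Fix a large integer $\Theta$. In this proof, $c$ and $C$ are absolute constants. A cycle has three phases:

1. It has $Q\ge0$ growth steps with $a_t=2$, where $\mathbb P(Q\ge j)=2^{-j}$.
2. It has $H$ holding steps with $a_t=1$. Independently of $Q$, we take $H=W_0+1+\Theta$ with probability $\Theta^{-1/2}$, and $H=W_0+1$ otherwise.
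3. It ends with one step where $a_t=0$.

A finite irreducible chain generates this sequence. We have $\Lambda(s)=(s-1)\ln2$, so $\kappa=1$.

*Hindsight.* Number the steps as before and put $\Xi=\sum_{i\ge0}2^{-i}|w_i|$. Then $\Sigma$ is at most $CH4^Q\Xi^2$, plus an integrable term from the mismatch during the holding phase. Since $\mathbb E\min\{y4^Q,z\}\le C\sqrt{yz}$ and $\mathbb E\sqrt H\le\sqrt{W_0+1}+1$, inequality (13) gives
$$\bar J^*\le C\pi_0\sqrt{(W_0+1)z}$$
for large $z$.

*The trigger.* Measure deviations in units of $\eta$. Let $\epsilon\in[0,\infty]$ be the infimum of the values $d$ at which the trigger replans on the constant window $(d_s,L_s)\equiv(d,1)$.

Let $Y$ be $\Delta_t^2$ at the first holding step. Given $Q$, the deviation at that step is Gaussian with variance between $4^Q$ and $\frac43 4^Q$. Hence $\mathbb P(Y\in[u,2u])\ge cu^{-1/2}$ for $u\ge1$.

Put $u_0=z/\sqrt\Theta$. At least one of $[u_0,2u_0]$ and $[64u_0,128u_0]$ is disjoint from $[\epsilon^2/4,4\epsilon^2]$. Consider the event that $Y$ lies in that interval and that the next $W_0+1+\Theta$ mismatches have total magnitude below $\sqrt{u_0}/2$. This event is independent of $H$ and has probability at least $cu_0^{-1/2}$ for large $z$. On it, $|\Delta_t|$ stays within a factor $2$ of $\sqrt Y$ throughout the holding phase. There are two cases.

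- If $Y>4\epsilon^2$, monotonicity forces a replan in the cycle by holding step $W_0+1$, at cost $z$.
- If $Y<\epsilon^2/4$, the trigger either replans by that step or, by monotonicity, reuses for the whole phase. Its decisions up to that step do not depend on $H$. Reusing therefore costs at least $\Theta^{-1/2}\cdot\Theta u_0/4=z/4$ in expectation.

Thus $\bar J\ge c\pi_0zu_0^{-1/2}=c\pi_0\Theta^{1/4}\sqrt z$, uniformly over the triggers. The ratio to $\bar J^*$ is at least $c\,\Theta^{1/4}/\sqrt{W_0+1}$, which exceeds $M$ for large $\Theta$. ∎
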